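\documentclass[a4paper]{amsart}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title[Normal Forms of Gauge Symmetric Problems]{Local Normal Forms of
Gauge Symmetric Problems in Optimal Control}
\author{Claude}
\date{Autonomous unpublished manuscript}


\subjclass[2020]{49K15, 49S05, 93B17.}

\keywords{optimal control, gauge symmetry, second Noether theorem,
normal forms, differential flatness.}

\begin{abstract}
We determine, locally, the smooth optimal control problems with an open
control set that are invariant, up to an exact differential, under
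transformations of time, state and control containing arbitrary functions
of time. Near every jet satisfying certain constant rank conditions, which
hold on a dense set, an invertible change of variables involving derivatives
of the control splits the system into a reduced system and free functions.
At most one free function enters the dynamics, as the speed of a
reparametrization. Up to a total derivative, the Lagrangian either comes
from the reduced system or is one of the free functions. The transformations
need not commute, preserve time, or form a group. In particular, if the rank
of the symmetry equals the number of controls and there are no first
integrals, the system is differentially flat at such jets.
\end{abstract}

\maketitle


\section{Introduction}

When a variational problem
\begin{equation*}
\int_{t_0}^{t_1} L\left(t,x(t),\dot{x}(t)\right) \dd t \longrightarrow \min
\end{equation*}
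is invariant under transformations containing arbitrary functions of time,
its Euler--Lagrange equations are not independent. This is the second of the
two theorems that Emmy Noether published in 1918 \cite{Noether}. Torres
\cite{Torres} introduced the corresponding notion of \emph{gauge symmetry}
for optimal control problems and studied the associated currents. His
transformations are very general. The new time, state and control may each
depend on the old time, state and control, and on $k$ arbitrary functions
together with $m$ of their derivatives. Yet in the one example given in
\cite{Torres} the Lagrangian is a total derivative. It is natural to ask
which problems actually have such a symmetry.

Three constructions are evident: (i) one adds to any problem some controls
that appear nowhere in it; (ii) one rewrites a problem in homogeneous
parametric form; (iii) one takes an added control as the Lagrangian, as in
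one-dimensional Chern--Simons theory. We prove that locally there is nothing
else. For smooth data and an open control set, and near every jet satisfying
constant rank conditions, a gauge invariant problem is equivalent to a
combination of these three (Theorem~\ref{thm:main}). The equivalence
preserves time, may involve derivatives of the control, and changes the
Lagrangian by a total derivative. Invariance is understood up to an exact
differential. For the wider notion of \cite{Torres}, with nonzero weights,
we obtain the normal form of the control equation only.

The closest earlier results concern the equations of the extremals,
infinitesimal symmetries, or special classes of systems. First class
constraints can be made abelian locally in phase space \cite[Ch.~5]{HT}.
Singular Euler--Lagrange equations can be solved for the highest derivatives
of some coordinates, the others entering as arbitrary functions \cite{GGT}.
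The second Noether theorem and its converse have been established, at the
infinitesimal level, for actions subject to differential constraints
\cite{AL}. Linear systems with constant coefficients are described by module
theory \cite{LPS}, and a symmetry that only moves the configuration along
one fixed vector field is removed by rectifying that field
(\textrm{cf.} \cite{Chan}). In control theory there are decomposition and
linearization theorems for finite-dimensional symmetry groups \cite{GM,CKV}.
As far as we know, no normal form was available for a general nonlinear
gauge invariant problem itself, that is, for all its admissible trajectories
and without adjoint variables.

Such a normal form cannot follow from Noether identities alone. If
generators may depend on derivatives of the control, then every control
system has infinitesimal gauge symmetries at generic points \cite{LS}
(see also \cite{Chet02}). In contrast, we show that a system without first
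integrals that has a symmetry of full rank in the sense of \cite{Torres} is
flat at regular jets (Corollary~\ref{cor:flat}). This is a converse to the
familiar fact that flat outputs can be shifted by arbitrary functions. What
separates the two situations is whether the number of derivatives stays
bounded when generators are composed (Corollary~\ref{cor:bounded}).

The proof filters the gauge directions by the order of the derivatives of
the arbitrary functions. Its main point is that all members of this
filtration are involutive, with at most one exception, which has codimension
one (Lemma~\ref{lem:inv}). The free functions are then extracted as in the
construction of the Brunovsk\'y form \cite{JR,AMP}. The exceptional member
is treated in the manner of systems with one control fewer than states
\cite{CLM}. The reduced system comes from the usual argument for the finite
generation of differential invariants (\textrm{cf.} \cite{KL}). In the
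language of \cite{PC}, the system is relatively flat over its quotient,
possibly after a change of time.


\section{The Optimal Control Problem}

We study the Lagrange problem
\begin{equation*}
\int_{t_0}^{t_1} L\left(t,x(t),u(t)\right) \dd t \longrightarrow \min \, ,
\qquad \dot{x}(t) = \varphi\left(t,x(t),u(t)\right) \, ,
\end{equation*}
where $(t,x,u)$ ranges over an open set
$M \subseteq \R \times \R^n \times \R^r$, with $n \ge 0$ and $r \ge 1$.
All data and all admissible pairs are of class $C^\infty$. With
$H = \psi_0 L + \psi \cdot \varphi$, a Pontryagin extremal satisfies
$\dot\psi = -\partial H/\partial x$ and $\partial H/\partial u = 0$. Hence
along a normal extremal ($\psi_0 \neq 0$) the first variation of the cost
vanishes for every family of admissible pairs with fixed endpoints.

A \emph{jet} is a point $e = (t,x,u,u^{(1)},u^{(2)},\ldots)$ of
$M \times \R^r \times \R^r \times \cdots$. With the product topology, the
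jets form a Baire space. Given $e$, let $\cO_N$ be the ring of germs at $e$
of smooth functions of $t,x,u,\ldots,u^{(N)}$, and let
$\cO = \bigcup_N \cO_N$. We adjoin the cost variable $x_0$, write
$\partial_0 = \partial/\partial x_0$, and denote by $E_N$ the manifold with
coordinates $x_0,t,x,u,\ldots,u^{(N)}$. The total derivative is
\begin{equation*}
D = \frac{\partial}{\partial t} + L \, \partial_0
+ \varphi \cdot \frac{\partial}{\partial x}
+ \sum_{l \ge 0} u^{(l+1)} \cdot \frac{\partial}{\partial u^{(l)}} \, .
\end{equation*}
The fields, forms and distributions that we use are invariant under
translations of $x_0$, so it makes sense to evaluate them at $e$.

A family of germs is a \emph{coordinate system} if their differentials at
$e$ are linearly independent and every germ is a smooth function of finitely
many of them. Given the first condition, the second holds as soon as the
differential of each old coordinate is, near $e$, a finite combination of
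the new differentials.

\begin{definition}
\label{def:equiv}
The problem is \emph{equivalent at $e$} to the problem with data $\bar L$,
$\bar\varphi$ if there are vectors $\bar x$, $\bar u$ with components in
$\cO$, and $S \in \cO$, such that $t,\bar x,\bar u,D\bar u,D^2\bar u,\ldots$
is a coordinate system for $\cO$ and
\begin{equation*}
D \bar x = \bar\varphi(t,\bar x,\bar u) \, , \qquad
L = \bar L(t,\bar x,\bar u) + DS \, .
\end{equation*}
The control equation is \emph{flat at $e$} if $t,y,Dy,D^2y,\ldots$ is a
coordinate system for some $y \in \cO^r$, called a flat output.
\end{definition}

For the control equation this is the Lie--B\"acklund equivalence of
\cite{FLMR}, with explicit dependence on $t$ allowed. It puts the admissible
pairs whose jets stay near $e$ in one-to-one correspondence with those of
the new problem, and the two costs differ by boundary terms. An equivalence
amounts to finitely many identities satisfied by the substitution and its
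inverse, so it persists at all jets near $e$.


\section{Main Result}

We start from the invariance notion of \cite[Definition~3.2]{Torres}, with
the weights set to zero. No group property is required.

\begin{definition}
\label{def:gauge}
Put $\alpha = (t,x,u,p,\dot p,\ldots,p^{(m)})$, where $p(\cdot)$ is an
arbitrary smooth function with values in $\R^k$. A \emph{gauge symmetry} is
a smooth map $g(\alpha) = (T,X,U)$, defined for small $p,\ldots,p^{(m)}$ and
equal to $(t,x,u)$ when these vanish, such that for some smooth $F(\alpha)$
\begin{equation}
\label{eq:inv}
\frac{\dd X}{\dd t} = \varphi(g) \frac{\dd T}{\dd t} \, , \qquad
L + \frac{\dd F}{\dd t} = L(g) \frac{\dd T}{\dd t}
\end{equation}
along all admissible pairs.
\end{definition}

Replace $p$ by $\varepsilon p$ and differentiate $(x_0+F,T,X,U)$ at
$\varepsilon = 0$. This gives a vector field $v_p$ on $E_0$, which we
prolong by $v_p(u^{(l+1)}) = D(v_p u^{(l)}) - u^{(l+1)} D(v_p t)$. The
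linearization of \eqref{eq:inv} then reads
\begin{equation}
\label{eq:sym}
[v_p,D] = - D(v_p t) \, D \, .
\end{equation}
Moreover,
\begin{equation}
\label{eq:exp}
v_p = \sum_{a=1}^k \sum_{i \ge 0} p_a^{(i)}(t) \, v_i^a \, ,
\end{equation}
where each $v_i^a$ is independent of $x_0$ and projects to a vector field on
every $E_N$, the projection being zero for $i > m+N$. We put $v_{-1}^a = 0$.
The $v_p$ are called the \emph{gauge fields}. Only the properties just
listed will be used. A germ $h \in \cO$ is a \emph{gauge invariant} if all
gauge fields annihilate it.

For a finite, possibly empty, sequence $W = (A_1,\ldots,A_l)$ of gauge
fields, let
\begin{equation*}
v_i^{a,W} = [A_1,[A_2,\ldots,[A_l,v_i^a]\ldots]] \, .
\end{equation*}
For $j \ge 0$, let $G_j$ be the distribution spanned by all $v_i^{a,W}$ with
$i \ge j$. The projection of a distribution $K$ to $E_N$ is written $K^N$.
Thus $G_0 \supseteq G_1 \supseteq \cdots$, and $G_j^N = 0$ for $j > m+N$.

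\begin{definition}
A jet $e$ is \emph{regular} if, for all $j$ and $N$, each of the following
spaces has constant dimension near $e$: the space $\dd t(G_j^N)$, the space
$G_j^N$, and the span of $G_j^N$ and the projections of any of the fields
$D$, $\partial_0$, $v_i^a$. The \emph{rank} of the symmetry at $e$ is
\begin{equation*}
\kappa = \lim_{N \to \infty} \frac{\dim G_0^N(e)}{N} \, .
\end{equation*}
\end{definition}

\begin{remark}
Each of these countably many dimensions is bounded and lower semicontinuous,
hence locally constant on an open dense set. By Baire's theorem the regular
jets are dense. The rank need not equal $k$, because the functions $p_a$ may
be redundant and the gauge fields need not be closed under brackets.
\end{remark}

\begin{theorem}[Normal forms of gauge symmetric problems]
\label{thm:main}
Let the problem have a gauge symmetry and let $e$ be a regular jet. Then the
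rank $\kappa$ at $e$ exists and is an integer between $0$ and $r$. It is
zero only if all gauge fields vanish near $e$. The problem is equivalent at
$e$ to one of the following, with controls $w \in \R^{r-\kappa}$ and
$y \in \R^\kappa$:
\begin{equation*}
\begin{array}{lll}
\mathrm{(I)} & \dot z = f(t,z,w) \, , & \bar L = \ell(t,z,w) \, ; \\[2pt]
\mathrm{(II)} & \dot s = y_1 \, , \quad \dot z = y_1 f(s,z,w) \, , \quad
 & \bar L = y_1 \, \ell(s,z,w) \, ; \\[2pt]
\mathrm{(I')} & \dot z = f(t,z,w) \, , & \bar L = y_\kappa \, ; \\[2pt]
\mathrm{(II')} & \dot s = y_1 \, , \quad \dot z = y_1 f(s,z,w) \, ,
 & \bar L = y_\kappa \quad (\kappa \ge 2) \, .
\end{array}
\end{equation*}
In $\mathrm{(II)}$ and $\mathrm{(II')}$ one has $y_1 \neq 0$.

If $\kappa < r$, one can take $\mathrm{(I)}$ or $\mathrm{(I')}$, with
$s = t$, when $t$ is a gauge invariant, and $\mathrm{(II)}$ or
$\mathrm{(II')}$ when it is not. This can be done so that the gauge
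invariants are exactly the functions of
$s,z,w,\dd w/\dd s,\dd^2 w/\dd s^2,\ldots$

Conversely, each of the four problems has a gauge symmetry of rank $\kappa$
with $k = \kappa$ and $m = 1$.
\end{theorem}

\begin{remark}
\label{rem:primed}
If a smooth minimizer or a smooth normal extremal has the jet $e$ at an
interior instant, then the form is (I) or (II). Indeed, in the primed forms
we may add $\varepsilon\chi$ to $y_\kappa$, where $\chi$ is a bump function
with small support. The pair remains admissible and is unchanged outside
the support, while its cost changes by $\varepsilon \int \chi$.
\end{remark}

\begin{remark}
The semi-invariance of \cite{Torres} allows an extra term
$\bigl(\sum_i \lambda^i \cdot p^{(i)}\bigr) \dd L/\dd t$ in the second
equation of \eqref{eq:inv}. The first equation is unchanged, so the theorem,
applied with $L = 0$ and $F = 0$, still gives the normal form of the control
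equation. Moreover, the Euclidean algorithm in $\R[\dd/\dd t]$ gives an
invertible differential substitution for $p$ after which the extra term
involves only $p_1$. Setting $p_1 = 0$ leaves a gauge symmetry in our sense
with $k-1$ functions.
\end{remark}

The proof rests on four lemmas. Fix a regular jet $e$. Let $\mu$ be the
largest $j$ for which $\dd t(G_j) \neq 0$ at $e$, and put $\mu = -1$ if there
is none. By regularity, $G_j$ annihilates $t$ near $e$ for every $j > \mu$.

\begin{lemma}
\label{lem:inv}
For every $N$, the following hold near $e$.
\begin{enumerate}
\item[(a)] $G_0^N$ is involutive, and so is $G_j^N$ for $j > \mu$.
\item[(b)] If $\mu \ge 1$, then $G_{\mu-1}^N = G_0^N$, and $G_\mu^N$ has
codimension at most one in $G_0^N$.
\item[(c)] If this codimension is one, then
$v_{\mu-1}^a(e) \notin G_\mu^N(e)$ for some $a$. For every such $a$ one has
$v_\mu^a(t) = 0$, and $G_{\mu+1}^N + \langle v_\mu^a \rangle$ is involutive.
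\end{enumerate}
\end{lemma}

\begin{proof}
We work on $E_N$ and omit the superscript. Since $G_j$ has constant
dimension, its sections are stable under brackets with gauge fields, and the
flows of gauge fields preserve it. For a section $Y$ of $G_j$,
\eqref{eq:exp} gives
\begin{equation*}
[v_p,Y] = \sum_{a,i} p_a^{(i)}(t)
\left( [v_i^a,Y] - Y(t) \, v_{i-1}^a \right) \, .
\end{equation*}
The derivatives of $p$ at a point are arbitrary. Therefore
\begin{equation}
\label{eq:key}
[v_i^a,Y] \equiv Y(t) \, v_{i-1}^a \pmod{G_j}
\qquad \text{for all } a \text{ and all } i \ge 0 \, .
\end{equation}

Let $C_j$ be the module of sections $Y$ of $G_j$ with
$[Y,G_j] \subseteq G_j$. By the Jacobi identity it is stable under brackets
with gauge fields. So if it contains all $v_i^a$ with $i \ge l$, it contains
all sections of $G_l$. By \eqref{eq:key} this applies with $l = j+1$. It
also applies with $l = j$ when $j = 0$ or $j > \mu$, which proves (a).

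Now let $\mu \ge 1$, and take a section $Y$ of $G_\mu$ with $Y(t) = 1$. We
have just seen that $Y \in C_{\mu-1}$. If $v_i^a$ is a section of
$G_{\mu-1}$, then \eqref{eq:key} with $j = \mu-1$ shows that $v_{i-1}^a$ is
one too. Descending from $i = \mu-1$, we get $G_{\mu-1} = G_0$.

The Lie bracket induces a skew-symmetric bilinear map
\begin{equation*}
R : G_\mu(e) \times G_\mu(e) \longrightarrow G_0(e)/G_\mu(e) \, .
\end{equation*}
Given $W = (A_1,\ldots,A_l)$, let
$\gamma = \exp(\varepsilon_l A_l) \circ \cdots \circ \exp(\varepsilon_1 A_1)$,
with small $\varepsilon_1,\ldots,\varepsilon_l$. Then
\begin{equation}
\label{eq:mixed}
\left. \frac{\partial^l}{\partial\varepsilon_1 \cdots \partial\varepsilon_l}
\, \gamma^* v_i^a \right|_{\varepsilon = 0} = v_i^{a,W} \, .
\end{equation}
Pulling \eqref{eq:key} back by $\gamma$, we obtain at $e$
\begin{equation}
\label{eq:curv}
R(\gamma^* v_\mu^a,Y) = Y(t \circ \gamma) \, \gamma^* v_{\mu-1}^a
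\pmod{G_\mu} \, .
\end{equation}
Since $\dd t$ vanishes on $G_{\mu+1}(e)$ but not on $G_\mu(e)$, formula
\eqref{eq:mixed} shows that some vector $Y_0 = (\gamma_0^* v_\mu^{a_0})(e)$
has $Y_0(t) \neq 0$. By \eqref{eq:curv}, the space
$\Lambda = R(Y_0,G_\mu(e))$ has dimension at most one. For any $a$ and $W$,
and all sufficiently small $\varepsilon$, we have
$Y_0(t \circ \gamma) \neq 0$. Hence, by \eqref{eq:curv} with $Y = Y_0$ and
by skew symmetry, the class of $(\gamma^* v_{\mu-1}^a)(e)$ lies in
$\Lambda$. By \eqref{eq:mixed}, so does the class of $v_{\mu-1}^{a,W}(e)$.
These classes span $G_{\mu-1}(e)/G_\mu(e)$, which proves (b).

If every $v_{\mu-1}^a(e)$ belonged to $G_\mu(e)$, then by regularity every
$v_{\mu-1}^a$ would be a section of $G_\mu$, and $G_{\mu-1} = G_\mu$. This
gives the first claim of (c). For such an $a$, \eqref{eq:key} with
$i = j = \mu$ and $Y = v_\mu^a$ yields $v_\mu^a(t) = 0$. With $i = \mu$ and
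$j = \mu+1$ it yields $[v_\mu^a,G_{\mu+1}] \subseteq G_{\mu+1}$.
\end{proof}

Next we choose an independent variable $s \in \cO$, according to three cases.
\begin{description}
\item[Case A] $t$ is a gauge invariant. We take $s = t$.
\item[Case B] $t$ is not a gauge invariant, but there is a gauge invariant
$s$ with $Ds(e) \neq 0$. We fix one.
\item[Case C] $Dh(e) = 0$ for every gauge invariant $h$. We take $s = t$.
\end{description}
Put $\nabla = (Ds)^{-1} D$. A function $c x_0 + h$, with $c \in \R$ and
$h \in \cO$, is called \emph{special}. Note that $\nabla$ maps special
functions into $\cO$.

Call a distribution $K$ \emph{tame} if it annihilates $s$ and, for all large
$N$, $K^N$ is an involutive distribution on $E_N$ such that $K^N$ and
$K^N + \langle \partial_0 \rangle$ have constant dimension near $e$. Then
$K^N$ has a complete set of independent first integrals that are special.
This is clear if $\partial_0 \in K^N$. Otherwise, take the first integrals
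of the involutive distribution $K^N + \langle \partial_0 \rangle$ together
with $x_0 - S$, where $x_0 = S$ is a hypersurface made of leaves of $K^N$
and transversal to $\partial_0$.

By Lemma~\ref{lem:inv}, $G_j$ is tame for $j > \mu$. We claim that
\begin{equation*}
K_0 = \left( G_0 + \langle D \rangle \right) \cap \ker \dd s
\end{equation*}
is tame as well. In Cases A and B it equals $G_0$. In Case C, observe that
the gauge invariants in $\cO_N$ are the first integrals of the involutive
distribution $G_0^N + \langle \partial_0 \rangle$. So this distribution
contains the projection of $D$ at $e$, and by regularity near $e$. Thus
$G_0^N + \langle D \rangle$ equals either $G_0^N$ or
$G_0^N + \langle \partial_0 \rangle$ near $e$. It is therefore involutive,
and the claim follows because $Dt = 1$.

Let $\Theta$ be the $\cO$-module of \emph{contact forms}. These are the
finite combinations of $\dd x_0,\dd t,\dd x,\dd u^{(l)}$, with coefficients
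in $\cO$, that annihilate $D$. For $\omega \in \Theta$, let
$\omega' \in \Theta$ be its Lie derivative along $\nabla$. For a special $h$
put $\delta h = \dd h - (\nabla h) \, \dd s$. Then $\delta h \in \Theta$ and
$(\delta h)' = \delta \nabla h$.

Let $K$ be tame or one of the $G_j$. Denote by $\Theta(K)$ the contact forms
that annihilate $K$ near $e$, and by $V(K)$ the covectors at $e$ that
annihilate $K$ and $D$. For large $N$, the annihilator of
$K^N + \langle D \rangle$ is a vector bundle near $e$. This gives the
following facts.
\begin{enumerate}
\item[(F1)] Every element of $V(K)$ is the value of a form in $\Theta(K)$.
\item[(F2)] Let $K \subseteq \tilde K$ be two such distributions. If the
values of finitely many forms in $\Theta(K)$ give a basis of
$V(K)/V(\tilde K)$, then these forms generate $\Theta(K)$ modulo
$\Theta(\tilde K)$.
\item[(F3)] If $K$ is tame, $\Theta(K)$ is generated by the forms $\delta h$,
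where $h$ is a special first integral of $K$. Indeed, a contact form
$\sum c_i \, \dd h_i$ equals $\sum c_i \, \delta h_i$.
\end{enumerate}
Write $\Theta_j = \Theta(G_j)$ and $V_j = V(G_j)$. The modules $\Theta_j$
increase with $j$, their union is $\Theta$, and $\Theta_0 = \Theta(K_0)$.

\begin{lemma}
\label{lem:shift}
The module $\Theta_0$ is stable under $\omega \mapsto \omega'$. If $j \ge 1$
and $\omega \in \Theta_j$, then $\omega' \in \Theta_{j+1}$ and
\begin{equation}
\label{eq:lead}
\omega'(v_j^a) = (\nabla t) \, \omega(v_{j-1}^a) \, .
\end{equation}
If in addition $\omega'(e) \in V_j$, then $\omega(e) \in V_{j-1}$.
\end{lemma}

\begin{proof}
By \eqref{eq:sym}, $[A,\nabla]$ is a multiple of $\nabla$ for every gauge
field $A$. Inserting \eqref{eq:exp}, we find
$[v_i^a,\nabla] \equiv (\nabla t) \, v_{i-1}^a$ modulo $\nabla$. The identity
$[[A,Y],\nabla] = [A,[Y,\nabla]] - [Y,[A,\nabla]]$ now gives, by induction,
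\begin{equation*}
[v_i^{a,W},\nabla] \equiv (\nabla t) \, v_{i-1}^{a,W}
\end{equation*}
modulo $\nabla$ and the fields $v_{i-1}^{a,\tilde W}$ with $\tilde W$ shorter
than $W$. For $\omega \in \Theta_j$ and $i \ge j$ we have
$\omega(v_i^{a,W}) = 0$, so that
$\omega'(v_i^{a,W}) = \omega([v_i^{a,W},\nabla])$. This vanishes if
$i \ge j+1$ or if $j = 0$. For $i = j$ and empty $W$ it gives
\eqref{eq:lead}. Finally, suppose that $\omega'(e) \in V_j$. Since
$\nabla t \neq 0$, induction on the length of $W$ shows that
$\omega(v_{j-1}^{a,W}) = 0$ at $e$.
\end{proof}

A finite list of contact forms is called \emph{free} if the forms, together
with their derivatives of all orders, generate $\Theta$ modulo $\Theta_0$ and
have values at $e$ that are linearly independent modulo $V_0$.

\begin{lemma}
\label{lem:free}
There are special functions $\zeta_1,\ldots,\zeta_\nu$ such that the list
$\delta\zeta_1,\ldots,\delta\zeta_\nu$ is free. In Case B one can take
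$\zeta_1 = t$.
\end{lemma}

\begin{proof}
Suppose that $c$ forms in $\Theta_j$ are independent at $e$ modulo $V_{j-1}$.
Apply Lemma~\ref{lem:shift} to their combinations with constant
coefficients. It shows that their $i$th derivatives lie in $\Theta_{j+i}$
and are independent at $e$ modulo $V_{j+i-1}$. The derivatives of order less
than $l$ thus give $cl$ independent covectors on $E_{N+l}$, with $N$ fixed.
Since $\dim E_{N+l} = rl + O(1)$, we conclude that $c \le r$.

By (F1) we can therefore choose, for $j = 1,2,\ldots$, sets
$B_j \subset \Theta_j$ whose values give bases of $V_j/V_{j-1}$, in such a
way that $B_{j+1}$ contains the derivatives of the elements of $B_j$. Call
the remaining elements of $B_{j+1}$, and all those of $B_1$, \emph{new}.
There are at most $r$ new elements altogether, and by (F2) they form a free
list. By (F3), those of $B_j$ with $j > \mu$ can be taken of the form
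$\delta\zeta$ with $\zeta$ special. By Lemma~\ref{lem:inv}(b), $B_j$ is
empty for $j < \mu$ and has at most one element for $j = \mu$. In Case B we
have $\mu \ge 0$ and $\delta t \in \Theta_{\mu+1}$. Moreover
$\delta t(e) \notin V_0$, because $G_0(e)$ annihilates $s$ but not $t$.

If $\mu \le 0$, or if $B_\mu$ is empty, this completes the proof: in Case B
we include $\delta t$ in $B_{\mu+1}$.

There remains the case $B_\mu = \{\theta\}$. Then $G_\mu^N \neq G_0^N$ for
some $N$. Choose $a$ as in Lemma~\ref{lem:inv}(c). The same $a$ serves for
all larger $N$, so the distribution
\begin{equation*}
K = G_{\mu+1} + \langle v_\mu^a \rangle \subseteq G_\mu
\end{equation*}
is tame and annihilates $t$. For large $N$ we have
$G_0^N = G_\mu^N + \langle v_{\mu-1}^a \rangle$. Since
$\theta(e) \notin V_0$, it follows that $\theta(v_{\mu-1}^a) \neq 0$ at $e$.
By \eqref{eq:lead}, $\theta'(v_\mu^a) \neq 0$ at $e$, and hence
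\begin{equation*}
V_{\mu+1} = V(K) \oplus \langle \theta'(e) \rangle \, .
\end{equation*}
We may thus choose the new elements $\eta_2,\ldots,\eta_c$ of $B_{\mu+1}$ in
$\Theta(K)$, with values giving a basis of $V(K)/V_\mu$. The values of
$\theta,\eta_2,\ldots,\eta_c$ then give a basis of $V(K)/V_0$.

By (F3) there are special first integrals $\zeta_1,\ldots,\zeta_c$ of $K$
such that the $\delta\zeta_b(e)$ give another basis of $V(K)/V_0$. In Case B
we can take $\zeta_1 = t$. By (F2), the lists
$(\delta\zeta_1,\ldots,\delta\zeta_c)$ and $(\theta,\eta_2,\ldots,\eta_c)$
are related modulo $\Theta_0$ by a matrix over $\cO$ that is invertible at
$e$. Since $\Theta_0$ is stable under differentiation, their derivatives up
to any given order are related modulo $\Theta_0$ by an invertible block
triangular matrix. So the list of new elements remains free when
$\theta,\eta_2,\ldots,\eta_c$ are replaced by
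$\delta\zeta_1,\ldots,\delta\zeta_c$.
\end{proof}

\begin{lemma}
\label{lem:base}
Let $N$ be large. Let $(s,z)$ and $(s,z,w)$ be complete sets of independent
special first integrals of $K_0^{N-1}$ and $K_0^N$, respectively. Then
$\nabla z$ is a function of $(s,z,w)$, and $(s,z,w,\ldots,\nabla^l w)$ is a
complete set of independent first integrals of $K_0^{N+l}$ for every $l$. In
Case C the vector $w$ is empty.
\end{lemma}

\begin{proof}
Assume $Ds \in \cO_{N-1}$. If $h$ is a special first integral of $K_0$, then
$\delta h \in \Theta_0$. Hence $\delta \nabla h \in \Theta_0$, and
$\nabla h$ is again a first integral. This proves the claim about
$\nabla z$.

Let $n_N$ be the number of independent first integrals of $K_0^N$. Since
$K_0^N$ projects onto $K_0^{N-1}$, the difference $n_N - n_{N-1}$ is the rank
at $e$ of the vectors $\partial h/\partial u^{(N)}$, where $h$ runs over the
special first integrals of $K_0^N$. The identity
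\begin{equation*}
\frac{\partial (\nabla h)}{\partial u^{(N+1)}}
= \frac{1}{Ds} \, \frac{\partial h}{\partial u^{(N)}}
\end{equation*}
shows that these differences do not decrease. They are at most $r$, so they
are constant for large $N$. The same identity shows that
$s,z,w,\ldots,\nabla^l w$ are independent, and their number is $n_{N+l}$.

In Case C, a complete set for $K_0^N$ consists of $t$ and the first integrals
of $G_0^N + \langle D \rangle$. The latter are annihilated by $D$, so they do
not depend on $u^{(N)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\rho$ be the number of components of $w$. By Lemma~\ref{lem:base} and
(F3), the forms $\delta z$, $\delta \nabla^l w$ generate $\Theta_0$, and
their values are a basis of $V_0$. Together with Lemma~\ref{lem:free}, this
shows that
\begin{equation}
\label{eq:coord}
s \, , \quad z \, , \quad \nabla^l w \, , \quad \nabla^l \zeta
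\qquad (l \ge 0)
\end{equation}
is a coordinate system for the functions of $x_0$ and the jet.

\emph{The rank.} The coordinates \eqref{eq:coord} of order at most $l$ are
functions on $E_{l+O(1)}$. Conversely, since $D = (\nabla t)^{-1}\nabla$,
the coordinates of $E_l$ are functions of those in \eqref{eq:coord} of order
at most $l + O(1)$. Counting gives $\rho + \nu = r$. By
Lemma~\ref{lem:base}, $\dim K_0^N = (r-\rho)N + O(1)$, and this differs from
$\dim G_0^N$ by at most one. Thus $\kappa$ exists and equals $\nu$.

If $\kappa = 0$, then $\Theta = \Theta_0$, so that
$v_i^a(u) = u^{(1)} v_i^a(t)$. As $v_i^a(u)$ and $v_i^a(t)$ do not depend on
$u^{(1)}$, both vanish. The forms $\dd x - \varphi \, \dd t$ and
$\dd x_0 - L \, \dd t$ then show that the gauge fields vanish near $e$.

\emph{The cost variable.} We arrange that exactly one of the coordinates
\eqref{eq:coord} involves $x_0$, and that it has the form $\sigma = x_0 - S$
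with $S \in \cO$. There are two alternatives.

Suppose first that $K_0$ has a first integral $\sigma = x_0 - S$. Taking $N$
large, we make $\sigma$ a component of $z$. We then subtract constant
multiples of $\sigma$ from the other components of $z$, $w$ and $\zeta$ to
remove $x_0$ from them. This changes the forms $\delta\nabla^l\zeta$ only by
elements of $\Theta_0$.

Otherwise $z$ and $w$ are free of $x_0$, so some $\zeta_b$ involves it. After
a linear change of $\zeta$ with constant coefficients,
$\zeta_\kappa = \sigma$ and the other components are free of $x_0$.

In Case B we keep $\zeta_1 = t$ in both alternatives, so that $\kappa \ge 2$
in the second. In the new coordinates $\partial_0 = \partial/\partial\sigma$.
Deleting $\sigma$ from \eqref{eq:coord} therefore leaves a coordinate system
for $\cO$. From now on $z$ denotes the vector without $\sigma$. By
Lemma~\ref{lem:base} we have $\nabla z = f(s,z,w)$, and in the first
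alternative also $\nabla\sigma = \ell(s,z,w)$. Since $L = Dx_0$, we obtain
\begin{equation*}
L = \ell(s,z,w) \, Ds + DS \qquad \text{or} \qquad L = D\sigma + DS \, ,
\end{equation*}
respectively.

\emph{The normal forms.} Put $y_b = \zeta_b$, with two exceptions: in the
second alternative $y_\kappa = D\sigma$, and in Case B
$y_1 = Ds = 1/\nabla t$. In Cases A and C we have $s = t$ and $\nabla = D$,
and we have reached (I) or (I$'$). In Case B we have $D = y_1\nabla$. The
passage from $\nabla^l t$, $\nabla^l w$, $\nabla^l \zeta_b$ to
$D^{l-1} y_1$, $D^l w$, $D^l \zeta_b$ (for $l \ge 1$ and $b \ge 2$) is then
triangular and invertible. So $t,s,z,D^l w,D^l y$ is a coordinate system, and
we have reached (II) or (II$'$).

If $\kappa < r$, then $w$ is not empty, which excludes Case C. Hence
$K_0 = G_0$, and Lemma~\ref{lem:base} describes the gauge invariants as
stated.

\emph{The converse.} For (I) and (I$'$) take $Y = y + \dot p$. For (II) and
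(II$'$) take
\begin{equation*}
T = t + p_1 \, , \qquad Y_1 = \frac{y_1}{1+\dot p_1} \, , \qquad
Y_b = \frac{y_b + \dot p_b}{1+\dot p_1} \quad (b \ge 2) \, .
\end{equation*}
The other variables are left fixed. Equations \eqref{eq:inv} hold with
$F = 0$ for the unprimed forms and with $F = p_\kappa$ for the primed ones.
The fields $v_i^a$ with $1 \le i \le N+1$ are independent on $E_N$, and the
functions $\dd^l w/\dd s^l$ are gauge invariants. So the rank is $\kappa$.
\end{proof}

\begin{corollary}
\label{cor:flat}
Suppose that the problem has a gauge symmetry of rank $r$ at a regular jet
$e$, and that the only $h \in \cO$ with $Dh = 0$ are the constants. Then the
control equation is flat at $e$. Moreover, either $L$ is a total derivative
near $e$, or no smooth minimizer and no smooth normal extremal has the jet
$e$ at an interior instant.
\end{corollary}

\begin{proof}
The vector $w$ is empty. The ordinary differential equation
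$\dd z/\dd s = f(s,z)$ has as many independent first integrals as $z$ has
components, so $z$ is empty too. A flat output is $y$ in (I) and (I$'$), and
$(s,y_2,\ldots,y_r)$ in (II) and (II$'$). In the unprimed forms
$\bar L = \ell(s) \, Ds$ is a total derivative. The primed forms are covered
by Remark~\ref{rem:primed}.
\end{proof}

Definition~\ref{def:gauge} is not preserved by equivalence, but it has a
natural enlargement. Consider fields \eqref{eq:exp} that satisfy
\eqref{eq:sym} on an open set of jets, and whose components along
$x_0,t,x,u$ may depend on $\alpha$ and on finitely many derivatives of $u$.
We call them \emph{generalized gauge fields}. They have \emph{bounded order}
if there is a bound, independent of $l \ge 1$ and of the fields
$A_1,\ldots,A_l$ in the family, on the order of the derivatives of $u$ in
the functions
\begin{equation}
\label{eq:iter}
A_1 A_2 \cdots A_l (h) \, , \qquad h \text{ a coordinate of } E_0 \, .
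\end{equation}
This is an analogue of the integrability condition of \cite{Chet91}. It
holds whenever the fields generate transformations of $(x_0,t,x,u)$ that are
closed under composition and involve a fixed number of derivatives of $u$.
Indeed, \eqref{eq:iter} is then obtained by differentiating a composition
with respect to its parameters.

\begin{corollary}
\label{cor:bounded}
Let the problem have generalized gauge fields of bounded order on an open
set of jets, and suppose that they do not all vanish on any nonempty open
subset. Then, at every jet of an open dense subset, the problem is equivalent
to one of the four forms with $\kappa \ge 1$. Conversely, a problem that is
equivalent at $e$ to such a form has such fields near $e$.
\end{corollary}

\begin{proof}
Let $\mathcal{F}_N$ consist of $t$, $x$, $u$, the functions \eqref{eq:iter},
and their total derivatives of order at most $N$. These functions involve a
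bounded number of derivatives of $u$. On a dense set of jets, the
differentials of each $\mathcal{F}_N$ therefore have locally constant rank.
At such a jet, let $\mathcal{Q}_N$ be the ring of germs that are smooth
functions of finitely many elements of $\mathcal{F}_N$.

Choose independent generators $(t,\bar x)$ of $\mathcal{Q}_{N-1}$ and
$(t,\bar x,\bar u)$ of $\mathcal{Q}_N$. Then $D\bar x \in \mathcal{Q}_N$, and
$\mathcal{Q}_{N+l}$ is generated by $t,\bar x,\bar u,\ldots,D^l\bar u$. The
increments of the ranks thus do not increase, and we take $N$ so large that
they are constant from $N$ on. Since $\cO_l \subseteq \mathcal{Q}_l$, the
functions $t,\bar x,D^l\bar u$ form a coordinate system. Also
$L \in \mathcal{Q}_0$, so we have an equivalent problem.

Each field $A$ of the family maps $x_0$ and $\mathcal{Q}_0$ into
$\mathcal{Q}_0$. By \eqref{eq:sym}, $A(Dh) = D(Ah) - D(At)\,Dh$, so $A$
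preserves every $\mathcal{Q}_N$. Taking monomials for $p$ shows that the same
is true of the $v_i^a$. In the new variables the fields therefore have all
the properties listed after \eqref{eq:exp}. The proof of
Theorem~\ref{thm:main} applies at their regular jets, which are dense, and
equivalence persists at nearby jets.

For the converse, transport the gauge fields of the normal form. They have
bounded order because they project to each manifold $E_N$ of the normal form.
\end{proof}


\section{Examples}

\begin{example}
Consider a planar oscillator, with position
$q \in \mathbb{C} \setminus \{0\}$, controlled by its stiffness
$\beta \in \R$ and by a force $u \in \mathbb{C}$:
\begin{equation*}
\ddot q + \beta q = u \, , \qquad L = |q|^4 |u|^2 + |q|^{-2} \, .
\end{equation*}
Here $n = 4$ and $r = 3$. With $T = t + p(t)$, the problem has the gauge
symmetry
\begin{equation*}
q \mapsto \dot T^{1/2} q \, , \qquad u \mapsto \dot T^{-3/2} u \, , \qquad
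\beta \mapsto \dot T^{-2} \left( \beta - \tfrac12 \{T,t\} \right) \, ,
\end{equation*}
where $\{T,t\}$ is the Schwarzian derivative, so that $m = 3$. Write
$q = \varrho \exp(\mathrm{i}s)$, and put
\begin{equation*}
z = \varrho^2 \dot s \, , \qquad w = \varrho^3 \exp(-\mathrm{i}s) \, u \, ,
\qquad y_1 = \dot s \, .
\end{equation*}
Where $z \neq 0$, the problem takes the form (II):
\begin{equation*}
\dot s = y_1 \, , \qquad \dot z = y_1 \frac{\operatorname{Im} w}{z} \, ,
\qquad L = y_1 \frac{1+|w|^2}{z} \, .
\end{equation*}
The inverse substitution is given by $\varrho^2 = z/y_1$ and
$\beta = \varrho^{-4} \operatorname{Re} w + y_1^2 - \ddot\varrho/\varrho$.
\end{example}

\begin{example}
The problem $\dot x = u$, $L = 1$ of \cite[\S 4]{Torres} has the form (I),
with $y = x$, $\ell = 0$ and $S = t$. Its degeneracy is explained by
Corollary~\ref{cor:flat}, because for $r = 1$ every symmetry whose fields do
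not vanish near a regular jet has full rank there. The same problem has the
further gauge symmetry
\begin{equation*}
T = t + pU \, , \qquad X = x + \tfrac12 p U^2 \, , \qquad F = pU \, ,
\end{equation*}
where $U$ is the root near $u$ of $U + \frac12 \dot p U^2 = u$. For
$u \neq 0$, the distribution $G_1^0$ is spanned by $\partial/\partial u$ and
$\partial/\partial t + \partial_0 + u \, \partial/\partial x$. It is not
involutive, so the exceptional case of Lemma~\ref{lem:inv} does occur.
\end{example}

\begin{example}
In Corollary~\ref{cor:flat}, flatness cannot be improved to static feedback
linearizability. Take $L = 0$ and
\begin{equation*}
\dot x_1 = u_1 \, , \quad \dot x_2 = u_2 \, , \quad
\dot x_3 = x_4 + x_2 u_1 \, , \quad \dot x_4 = u_3 \, .
\end{equation*}
A gauge symmetry of rank $3$ is determined by $T = t$, $X_1 = x_1 + p_1$,
$X_2 = x_2 + p_2$ and
\begin{equation*}
X_3 = x_3 + p_2 x_1 + p_3 \, , \qquad
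X_4 = x_4 + \dot p_2 x_1 + \dot p_3 - (x_2 + p_2) \dot p_1 \, .
\end{equation*}
The distribution spanned by the three input fields is not involutive.
\end{example}

\begin{example}
Regularity cannot be omitted. The problem $\dot x = xu$, $L = 0$ has the
gauge symmetry $X = x \exp p$, $U = u + \dot p$, of rank one at every jet.
It has no nonconstant first integral. It is not flat at jets with $x = 0$,
since a trajectory that starts on $x = 0$ cannot be steered away from it.
\end{example}

\begin{example}
Bounded order cannot be omitted from Corollary~\ref{cor:bounded}. Where
$\dot u \neq 0$, the problem $\dot x_1 = u$, $\dot x_2 = u^2$, $L = 0$ has
the generalized gauge fields given by $v_p t = v_p x_0 = 0$ and
\begin{equation*}
v_p x_1 = - \frac{\dot p}{2 \dot u} \, , \qquad
v_p x_2 = p + 2u \, v_p x_1 \, , \qquad v_p u = D(v_p x_1) \, .
\end{equation*}
It has no nonconstant first integral, so a normal form with $\kappa = 1$
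would make it flat. But it is nowhere flat. If $y^{(l)}$ were the highest
derivative of a flat output on which $x$ depends, then $\dot x$ would be
affine in $y^{(l+1)}$, whereas the parabola $\dot x_2 = \dot x_1^2$ contains
no segment (\textrm{cf.} \cite{Sluis}).
\end{example}


\section{Concluding Remarks}

Near regular jets, the problems that are gauge invariant up to an exact
differential have been reduced to four normal forms. In these forms the
original symmetry can be replaced by one of the same rank, made of commuting
shifts and at most one reparametrization of time. High derivatives of the
arbitrary functions, non-abelian structure groups, and changes of time that
depend on the control produce no further local examples.

The result is local and says nothing about irregular jets, where the
extremals of a given problem may well lie. For instance, the problem
$\dot x = u \in \R^2$, $L = x_2 u_1$ is invariant under reparametrization,
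but its extremals have $u = 0$. Normal forms at such jets remain to be
found. We have also left open the classification of the Lagrangians that are
semi-invariant with nonzero weights, and the number of derivatives of the
control that the change of variables requires.


\end{document}
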